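# Speed limits on stable local learning from filtered spike trains

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward model of the body is useful only if it can be learned in reasonable time. The FOLLOW scheme of Gilra and Gerstner learns such models in spiking networks with a local rule. It comes with a proof of stability, but no rate of convergence. Here we ask how fast it can be made.

We use the linear error equation of that proof, for a neuron with $N$ plastic synapses of time constant $\tau$. The input spike trains are arbitrary, but independent of the isotropic initial weight error. If plasticity is sufficiently slower than the feedback loop, then at least a fraction $(1-1/N)e^{-2L/(N-1)}$ of the mean squared weight error remains at time $T$, where $L$ equals $T/\tau$ up to a boundary term. This bound involves neither the learning rate nor the feedback gain, and it is exactly sharp.

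We then allow arbitrarily fast plasticity, in any linear rule that multiplies the presynaptic trace by a signal formed with $m$ postsynaptic variables and admits the Lyapunov function of FOLLOW. For $1\le m\le N$, the best time to reach a fixed accuracy is of order $N\tau/\sqrt m$. We find the sharp constant for $1\ll m\ll N$ and relative errors of at most $1/10$. Our optimal rules use high firing rates and a resonance like that of Grover's search algorithm.

## 1 Introduction

Bodies grow, tire and pick up tools, so the internal models that predict their movements must be learned more than once. In Feedback-based Online Local Learning Of Weights (FOLLOW), strong error feedback holds a spiking network close to a reference trajectory. Meanwhile each weight changes with the product of a postsynaptic error signal and a filtered presynaptic spike train [Gilra and Gerstner 2017; 2018]. A related rule exists for balanced networks [Alemi et al. 2017]. Lyapunov's method shows that the error of FOLLOW vanishes asymptotically. Could a larger gain, a larger learning rate or better training commands make the weights converge as quickly as we wish?

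Existing bounds do not settle this. For independent examples presented in discrete time, the delta rule needs a number of examples proportional to the number of weights [Werfel et al. 2005]. Correlated inputs have been analysed under statistical models [Slock 1993], and other bounds are expressed through noise or dissipation [Goldt and Seifert 2017; Raman et al. 2019; Kobayashi and Dechant 2026]. FOLLOW, however, observes its error continuously. Without noise, one spike of each presynaptic neuron reveals all the weights, so there is no shortage of examples.

The closest results come from adaptive control. Jenkins et al. [2018] exhibit initial conditions from which adaptation is slow. Chitour et al. [2020] determine, up to dimension-dependent constants, the convergence rate of gradient learning for the *worst* persistently exciting input. A speed limit must hold for the *best* input, and for unrestricted inputs there is none.

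Here we show that filtered spike trains do impose such a limit, because spikes are positive: a trace can rise instantly, but it can only fall at the synaptic rate. Within the error equation of FOLLOW, we obtain the exact limit when plasticity is slower than feedback. For faster plasticity we obtain the optimal trade-off between learning time and the number of postsynaptic variables. To our knowledge, these are the first such bounds that are uniform over spike trains, gains and learning rates.

## 2 Results

Consider one postsynaptic neuron with $N\ge2$ plastic synapses, feedforward and recurrent together. The vector $r(t)$ of presynaptic traces obeys $\tau\dot r=-r+S(t)$, where $S_j$ is the spike train of input $j$. We assume finitely many spikes in bounded time, $r(0)\ge0$ and $r(0)\ne0$. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

Let $\psi=w-w^*$ be the deviation of the weights from those of a target network, and let $\epsilon$ be the synaptically filtered error projected onto the neuron. With feedback gain $k>0$ and learning rate $\eta>0$, the stability proof of Gilra and Gerstner [2017, Section 4.4] concerns the system

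$$
\tau\dot\epsilon=-(k+1)\epsilon-r\cdot\psi,\qquad \dot\psi=\eta\,\epsilon\,r. \tag{1}
$$

Its derivation identifies the traces of the learning network with those of the target. Accordingly, we treat $r$ as a given signal. Error variables start at zero, so $\psi(T)=W(T)\psi(0)$ for an $N\times N$ matrix $W(T)$. We write its singular values as $\sigma_1\ge\dots\ge\sigma_N$.

Let $\psi(0)$ have mean zero and identity covariance, independently of the spikes and of the parameters of the rule. This describes relearning after a random perturbation of the weights. It also describes learning random feedforward weights from zero, when only those are plastic. The remaining fraction of mean squared weight error is

$$
\mathcal E(T)=\|W(T)\|_F^2/N .
$$

We measure time by

$$
L=\frac T\tau+\log\frac{|r(T)|}{|r(0)|}\ \ge 0. \tag{2}
$$

The second term is small in practice. If learning starts at a spike and the refractory period is $\tau_r$, then $|r(0)|\ge1/\tau$ and $r_j\le1/\tau+1/\tau_r$. The term is then at most $\frac12\log N+\log(1+\tau/\tau_r)$. This is below 7 for the van der Pol network of Gilra and Gerstner, which has $N=6000$, $\tau=20$ ms and $\tau_r=2$ ms.

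### The synaptic time constant limits the speed of FOLLOW

Eliminating $\epsilon$ puts equation (1) in the form

$$
\dot\psi(t)=-\beta(t)\,r(t)\int_{[0,t]} r(t-s)\cdot\psi(t-s)\,h(ds). \tag{3}
$$

We allow any measurable schedule $\beta(t)\in[0,1]$ and any non-negative measure $h$. This includes delays and cascades of low-pass filters. Put $\bar r=\sup_{t\le T}|r(t)|$. We call the rule *overdamped* if

$$
\bar r^{\,2}\int e^{\lambda s}\,h(ds)\le\lambda\quad\text{for some }\lambda>0. \tag{4}
$$

For FOLLOW, $h(ds)=(\eta/\tau)e^{-(k+1)s/\tau}ds$, and (4) becomes

$$
\frac{\eta\,\bar r^{\,2}}{k+1}\le\frac14\cdot\frac{k+1}{\tau}.
$$

Thus plasticity must be at least four times slower than the feedback loop. This is a quantitative form of the separation of time scales used to derive (1). Both rates can be arbitrarily large. The instantaneous delta rule, for which $h$ is a point mass at zero, is overdamped at every learning rate.

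**Theorem 1.** *For every overdamped rule (3) and all spike trains,*

$$
\sigma_1\sigma_2\cdots\sigma_{N-1}\ge e^{-L},\qquad\text{and hence}\qquad
\mathcal E(T)\ge\frac{N-1}{N}\,e^{-2L/(N-1)}. \tag{5}
$$

One direction in weight space can be learned immediately. All the others share a budget of one factor of $e$ per synaptic time constant. With the parameters above, a hundredfold reduction of $\mathcal E$ takes more than 270 s. For comparison, Liouville's formula applied to (1) gives a volume contraction rate of $(k+1)/\tau$, which imposes no limit as the gain grows.

The theorem also bounds the error in the synaptic current once learning stops.

**Corollary.** *Suppose also that $\|W(T)\|\le1$, as holds for FOLLOW. Let an independent test vector $r'$ have a second-moment matrix with eigenvalues $\mu_1\ge\dots\ge\mu_N$. Then, for every $1\le n<N$,*

$$
\mathbb E\,(r'\cdot\psi(T))^2\ge n\,(\mu_2\cdots\mu_{n+1})^{1/n}\,e^{-2L/n}.
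$$

### The limit is sharp, and regular firing comes close to it

By *regular asynchronous firing* at rate $\nu$ we mean that the inputs fire in cyclic order at intervals $1/(N\nu)$, with the traces in their periodic steady state. Identical integrate-and-fire neurons with constant input and evenly spaced phases fire in this way.

**Theorem 2.**

*(a) For every $N\ge2$ and every $L>\frac{N-1}2\log2$, there is a pattern with one spike per input for which overdamped FOLLOW comes arbitrarily close to equality in both parts of (5).*

*(b) For regular asynchronous firing at any rate $\nu$, there are finite $k$ and $\eta$ for which FOLLOW is overdamped and*

$$
\limsup_{T\to\infty}\frac1T\log\|W(T)\|\le-\frac1{N\tau}\tanh\frac{N-1}{2N\nu\tau}.
$$

Theorem 1 forbids a decay rate above $1/((N-1)\tau)$. For large $N$, $\tau=20$ ms and $\nu=10$ Hz, part (b) reaches more than 98% of that limit.

### Fast plasticity with $m$ postsynaptic variables gains a factor $\sqrt m$

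We now drop condition (4) and let the neuron process its error with $m$ variables $z\in\mathbb R^m$, initially zero. A *dissipative rule of order $m$* has the form

$$
\dot\psi=c\,r,\qquad
\begin{pmatrix}c\\ \dot z\end{pmatrix}=A(t)\begin{pmatrix}r\cdot\psi\\ z\end{pmatrix},\qquad A(t)+A(t)^T\preceq0. \tag{6}
$$

The piecewise continuous matrix $A(t)$ may be arbitrarily large, and may depend on all past and future spikes. The last condition makes $|\psi|^2+|z|^2$ non-increasing. Up to scaling, this is the Lyapunov function of Gilra and Gerstner.

A kernel with density $\sum_{l=1}^m g_l^2e^{-a_ls}$, where $a_l\ge0$, gives such a rule through $c=\sum_l g_lz_l$ and $\dot z_l=-a_lz_l-g_l\,r\cdot\psi$. Hence (1) is dissipative of order 1 for all $k$ and $\eta$.

In their simulations, Gilra and Gerstner replace the error filter in the weight update by one with a longer time constant $\tau_\epsilon>\tau$. Under the same error equation, the kernel then has Laplace transform

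$$
\frac{\eta\,(1+\tau p)}{(\tau p+k+1)(1+\tau_\epsilon p)}.
$$

Both residues are positive, so this version is dissipative of order 2.

Put $m_*=\min(m,N)$. Let $L_*(N,m,\delta)$ be the infimum of $L$ over all spike trains, dissipative rules of order $m$ and times $T$ with $\mathcal E(T)\le\delta$.

**Theorem 3.**

*(a) For every dissipative rule of order $m$ and all spike trains,*

$$
\mathcal E(T)\ge1-\frac{(6\sqrt{m_*}+90)(1+L)}{N}.
$$

*(b) Let $m\ge1$, $N\ge3$ and $0<\theta\le\pi/2$. Let $d$ be the largest even integer not exceeding $\min(m+1,N-1)$. For regular asynchronous firing at rate $\nu$, there are dissipative rules of order $m$ and times $T_\nu$, with $L=T_\nu/\tau$, such that*

$$
\limsup_{\nu\to\infty}T_\nu\le\theta\,\tau\sqrt d\,\Big\lceil\frac{N-2}{d}\Big\rceil,
\qquad
\limsup_{\nu\to\infty}\mathcal E(T_\nu)\le\cos^2\theta+\frac1N.
$$

*(c) Fix $0<\delta\le1/10$. If $m_*\to\infty$, with either $m=o(N)$ or $m\ge N$, then*

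$$
L_*(N,m,\delta)=\big(\arccos\sqrt\delta+o(1)\big)\,\frac N{\sqrt{m_*}}.
$$

By (a), both versions of FOLLOW need $L$ at least of order $N$, at any gain and learning rate. By (a) and (b), for fixed $\delta\in(0,1)$ and large $N$, the optimum is of order $N/\sqrt{m_*}$ for every $m\ge1$.

### No postsynaptic signal can correct every synapse quickly

The scale $\sqrt N\tau$ persists, for the worst synapse, even if the postsynaptic signal is non-linear and knows the target weights.

**Theorem 4.** *For any spike trains and any $T$, there is a synapse $j$ with the following property. If $\dot\psi=c(t)r(t)$ for any integrable $c$, and $|\psi(t)|\le\Gamma$ on $[0,T]$, then*

$$
|\psi_j(T)-\psi_j(0)|\le 9\Gamma(1+L)/\sqrt N.
$$

To correct an isolated error at that synapse with $L\ll\sqrt N$, such a rule must first make the total weight error much larger.

## 3 Discussion

The obstruction lies in writing the weights. At a spike of input $j$, the mismatch $r\cdot\psi$ jumps by $\psi_j/\tau$. A least-squares method, of the kind used in FORCE learning [Sussillo and Abbott 2009], therefore has enough data once every input has fired. A rule of the FOLLOW form can move the weights only along the current trace vector, which still contains the preceding spikes. If spikes could be cancelled by negative ones, $r$ could visit all coordinate axes in arbitrarily little time, and there would be no limit.

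The square-root gain comes from adding small amplitudes coherently over many spikes. The same mechanism drives quantum search [Grover 1997; Farhi and Gutmann 1998] and its analogue in classical oscillators [Grover and Sengupta 2002]. Our use of angles to measure progress follows the optimality proofs for that algorithm [Bennett et al. 1997; Zalka 1999]. The additional step here is to show that all the spikes within one synaptic time constant, however many, are worth only a bounded number of search steps. The construction uses high firing rates and precise tuning, and we do not propose it as a biological mechanism.

The results have three restrictions.

1. They concern the error equation (1) and its generalizations. They inherit the approximations that connect this equation to a network of integrate-and-fire neurons.
2. Theorems 1 and 3 average over initial errors that are independent of the spikes. A particular target that is well aligned with the activity can be learned faster. Nor do the bounds account for the full training times of $10^4$ s or more in the original simulations.
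3. Each synapse uses one non-negative trace. Rules that subtract a baseline, or pair several traces with different error signals, are not covered.

We have not optimized the constants in Theorem 3(a). The best constant for FOLLOW itself outside the overdamped regime remains open.

## 4 Methods

All the lower bounds use the rescaled trace

$$
R(t)=e^{t/\tau}r(t).
$$

It is non-negative, constant between spikes and non-decreasing at spikes. Moreover, $|R(T)|=e^L|R(0)|$.

### 4.1 Proof of the limit for overdamped rules

We first show that the adjugate of $W$ has non-negative entries. We then find a vector that is conserved between spikes and can only grow at spikes.

**The adjugate is non-negative.** Integrating (3) from $t$ to $T$ gives $\psi(t)=\psi(T)+(\mathcal P\psi)(t)$, where

$$
(\mathcal P\psi)(t)=\int_t^T\beta(t')\,r(t')\int_{[0,t']}r(t'-s)\cdot\psi(t'-s)\,h(ds)\,dt'.
$$

The operator $\mathcal P$ preserves non-negativity. As in the non-oscillation theory of delay equations [Győri and Ladas 1991], we use an exponential weight and set $\|\psi\|_\lambda=\sup_{t\le T}e^{\lambda t}|\psi(t)|$. By (4),

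$$
|(\mathcal P\psi)(t)|\le(e^{-\lambda t}-e^{-\lambda T})\,\|\psi\|_\lambda .
$$

So $\mathcal P$ has norm at most $1-e^{-\lambda T}<1$. Hence $\psi=\sum_{n\ge0}\mathcal P^n\psi(T)$, with $\psi(T)$ regarded as a constant function.

In particular, $\psi(T)=0$ forces $\psi(0)=0$, so $W(T)$ is invertible. Likewise, $\psi(T)\ge0$ forces $\psi(0)\ge0$, so $W(T)^{-1}$ has non-negative entries. The same holds at every earlier time. The determinant starts at 1, is continuous and never vanishes. Therefore $\operatorname{adj}W=(\det W)W^{-1}$ has non-negative entries throughout.

**A monotone vector.** Put $p(t)=\operatorname{adj}W(t)\,R(t)$. By Cramer's rule, $p_j$ is the determinant of $W$ with column $j$ replaced by $R$. Between spikes, $R$ is constant and every column of $W$ changes by a multiple of $R$. Hence $p$ is constant there.

At a spike, $W$ is continuous and $R$ increases, so $p$ cannot decrease. Thus

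$$
\operatorname{adj}W(T)\,R(T)\ge R(0)\ge0 .
$$

Taking norms gives $\sigma_1\cdots\sigma_{N-1}=\|\operatorname{adj}W(T)\|\ge e^{-L}$. The arithmetic–geometric mean inequality then gives the bound on $\mathcal E$. This proves Theorem 1. ∎

For the corollary, we use the following trace inequality [Marshall et al. 2011]. The trace of a product of two positive semidefinite matrices is at least the sum of the products of their eigenvalues taken in opposite order. Hence

$$
\mathbb E(r'\cdot\psi(T))^2\ge\sum_{i=2}^{n+1}\mu_i\,\sigma_{N+1-i}^2.
$$

Since all $\sigma_i\le1$, Theorem 1 gives $\sigma_{N-n}\cdots\sigma_{N-1}\ge e^{-L}$. The arithmetic–geometric mean inequality finishes the proof. ∎

### 4.2 Proof of sharpness

**FOLLOW approximates a product of projections.** Write $\eta=(k+1)\eta_0$. Between spikes, only $\alpha=\psi\cdot r/|r|$ and $y=(k+1)\epsilon$ change:

$$
\dot\alpha=\eta_0|r|\,y,\qquad \frac\tau{k+1}\,\dot y=-y-|r|\alpha .
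$$

Let $k\to\infty$. By Tikhonov's theorem [Khalil 2002, Chapter 11], the solution at the end of the interval tends to that of the reduced system $y=-|r|\alpha$, $\dot\alpha=-\eta_0|r|^2\alpha$. Condition (4) holds for all large $k$.

Now let $\eta_0\to\infty$. The propagator over the interval tends to the map that sets $y$ to zero and projects $\psi$ onto $r^\perp$. This is one step of Kaczmarz's projection method.

**One spike per input.** Put $q=e^{-L/(N-1)}$, so that $q^2<1/2$. Start from empty traces. Input 1 fires at time zero, and input $j\ge2$ fires at

$$
t_j=\tau\log\big(q^{-(j-1)}\sqrt{1-q^2}\,\big)>0.
$$

After $j$ spikes, the rescaled trace $R_j$ has norm $q^{-(j-1)}/\tau$. So any $T>t_N$ gives the prescribed $L$.

Let $P_j$ project onto $R_j^\perp$, and consider the limit $W=P_N\cdots P_1$. It annihilates $e_1$. For $j\ge2$, the first $j-1$ projections fix $e_j$, and $v_j=P_je_j$ has norm $q$.

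The vector $v_j$ is supported on the first $j$ coordinates and is orthogonal to $R_j$. It is therefore orthogonal to $e_l$ and $R_l$ for all $l>j$. Consequently it is fixed by the later projections, and it is orthogonal to $v_l\in\operatorname{span}(e_l,R_l)$.

Thus $W$ has singular values $q,\dots,q,0$. This gives equality in (5) and proves Theorem 2(a).

**Regular asynchronous firing.** Put

$$
x=\frac1{N\nu\tau},\qquad q=e^{-x},\qquad Q=q^N.
$$

Label the coordinates $0,\dots,N-1$ by age, so that coordinate $j$ is the input that fired $j$ spikes ago. The direction of the trace is then a fixed unit vector $\hat r\propto(1,q,\dots,q^{N-1})$. Each spike relabels the coordinates by the cyclic shift $\Pi e_j=e_{j+1}$.

In the projection limit, one step is $M=\Pi(I-\hat r\hat r^T)$. Summing geometric series gives

$$
\hat r^T\Pi^n\hat r=\frac{q^n+q^{N-n}}{1+Q}\qquad(0\le n<N).
$$

The matrix determinant lemma then gives

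$$
\det(\lambda I-M)=\lambda(\lambda^N-1)\,\hat r^T(\lambda I-\Pi)^{-1}\hat r
=\frac\lambda{1+Q}\sum_{n=0}^{N-1}(q^n+q^{N-n})\lambda^{N-1-n}.
$$

Every non-zero eigenvalue therefore satisfies

$$
\frac{\lambda^N-Q}{1-Q\lambda^N}=-q\,\frac{\lambda-q}{1-q\lambda}.
$$

Since $M$ is a contraction, $|\lambda|\le1$, and the right side has modulus at most $q$. Solving for $\lambda^N$ yields

$$
|\lambda|^N\le\frac{q+Q}{1+qQ}
=\frac{\cosh((N-1)x/2)}{\cosh((N+1)x/2)}
<\exp\Big(-x\tanh\frac{(N-1)x}2\Big).
$$

The last inequality is strict, so by continuity of the spectral radius it persists for suitable finite $\eta_0$ and $k$. As $N$ steps take time $Nx\tau$, Theorem 2(b) follows. ∎

### 4.3 How far the weights can move along the traces

The spikes cut $[0,T]$ into intervals, on which $R$ takes the values $R_1\le R_2\le\cdots$. Put $D_i=R_i-R_{i-1}\ge0$.

Fix $0<\ell\le1$ and an integer $J\ge1$. A *window* consists of the indices that share a value of $\lfloor\ell^{-1}\log(|R_i|/|R_1|)\rfloor$. A *block* is defined in the same way, with $J\ell$ in place of $\ell$. Each block is a union of at most $J$ windows, and there are at most $1+L/(J\ell)$ blocks.

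In a window $\{a,\dots,b\}$, define

$$
v=\frac{R_a}{|R_a|},\qquad \rho_i=v\cdot R_i,\qquad u_i=\frac{R_i}{\rho_i},\qquad
\gamma_i=1-\frac{\rho_{i-1}}{\rho_i},\qquad \xi=\frac{R_b}{|R_a|}.
$$

Because spikes are positive, $\rho_i$ is non-decreasing. Also $e^{-\ell}|R_i|\le|R_a|\le\rho_i\le|R_i|$. It follows that

$$
\gamma_i\ge0,\qquad \sum_{i=a+1}^b\gamma_i\le\ell,\qquad 0\le u_i\le\xi,\qquad
u_a+\sum_{i=a+1}^b\frac{D_i}{\rho_i}\le\xi,\qquad |\xi|\le e. \tag{7}
$$

Let $\Xi$ be the sum of the vectors $\xi$ over the windows of a block. Then $|\Xi|\le eJ$.

Call a sequence $(\psi_i)$ *admissible* if each $\psi_i-\psi_{i-1}$ is a multiple of $R_i$. In that case $\psi_i-\psi_{i-1}=u_i\,v\cdot(\psi_i-\psi_{i-1})$. We also have $u_i-u_{i-1}=D_i/\rho_i-\gamma_iu_{i-1}$. Summation by parts gives, for $a\le n\le b$,

$$
\psi_n-\psi_{a-1}=u_n(v\cdot\psi_n)-u_a(v\cdot\psi_{a-1})
+\sum_{i=a+1}^n\Big(\gamma_iu_{i-1}-\frac{D_i}{\rho_i}\Big)(v\cdot\psi_{i-1}). \tag{8}
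$$

**Lemma 1.** *Let a block start at index $s$ and contain $n$. If $\psi_{s-1},\dots,\psi_n$ is admissible and lies in the unit ball, then $|(\psi_n-\psi_{s-1})_j|\le3\Xi_j$ for every $j$.*

*Proof.* Apply (7) to (8) in each window, and add the results. ∎

To obtain Theorem 4, take $\ell=1$ and $J=\lfloor L\rfloor+1$, so that there is only one block. Some $j$ has $\Xi_j\le eJ/\sqrt N$. Apply Lemma 1 to $\psi/\Gamma$, and use $3e<9$. ∎

For a dissipative rule, write the change of the weights over a block in terms of the state $(\psi,z)$ at its start:

$$
\psi'-\psi=\Delta\binom\psi z=-X\psi+Bz.
$$

Let $\|\cdot\|_*$ denote the sum of the singular values.

**Lemma 2.** *We have $X+X^T\succeq0$, and*

$$
\|\Delta\|_F\le9J,\qquad \operatorname{tr}X\le40J^2,\qquad
\|B\|_*\le e^\ell(1+J\ell)\sqrt{m_*}+9J.
$$

*Proof.* The matrix $I-X$ is a diagonal block of a contraction, so $X+X^T\succeq0$. By Lemma 1, row $j$ of $\Delta$ has norm at most $3\Xi_j$. This gives the bound on $\|\Delta\|_F$.

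Let the block be $\{s,\dots,n\}$, and let $G_i$ be the propagator of (6) over interval $i$. It is a contraction that preserves $\operatorname{span}(R_i)\oplus\mathbb R^m$ and is the identity on the orthogonal complement. Its transpose has the same properties.

Each scalar $v\cdot\psi_i$ in (8) equals $y\cdot(\psi,z)$, where

$$
y=G_s^T\cdots G_i^T(v,0),\qquad |y|\le1.
$$

The weight parts of the vectors $G_{l+1}^T\cdots G_i^T(v,0)$, for $l=s-1,\dots,i$, form an admissible sequence in the unit ball. Lemma 1 therefore gives

$$
|y_j|\le v_j+3\Xi_j\le4\Xi_j\qquad(1\le j\le N). \tag{9}
$$

Adding (8) over the windows gives $\Delta=Z-F$, with

$$
F=\sum_i\frac{D_i}{\rho_i}\,(y^{(i)})^T.
$$

Here the sum omits the first index of each window, and $y^{(i)}$ represents $v\cdot\psi_{i-1}$. The matrix $Z$ collects the remaining rank-one terms. By (7), $\|Z\|_*\le3eJ\le9J$.

By (7) and (9), the weight block of $F$ has trace at most $4|\Xi|^2$. Hence $\operatorname{tr}X\le4e^2J^2+9J\le40J^2$.

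Finally, row $j$ of $F$ has norm at most $\sum_i(D_i)_j/\rho_i$. With $\hat R_i=R_i/|R_i|$,

$$
0\le\sum_i\frac{D_i}{\rho_i}\le e^\ell\sum_{i=s+1}^n\frac{D_i}{|R_i|}
\le e^\ell\Big[\hat R_n+\sum_{i=s+1}^n\Big(1-\frac{|R_{i-1}|}{|R_i|}\Big)\hat R_{i-1}\Big].
$$

The bracket has norm at most $1+\log(|R_n|/|R_s|)\le1+J\ell$. So $\|F\|_F\le e^\ell(1+J\ell)$. The last $m$ columns of $F$ have rank at most $m_*$, so their singular values sum to at most $\sqrt{m_*}\,\|F\|_F$. Adding $\|Z\|_*$ proves the last bound. ∎

### 4.4 Proof of the lower bounds for dissipative rules

Write the covariance of $(\psi,z)$ at the start of a block as

$$
\Sigma=\begin{pmatrix}C&H\\H^T&\ast\end{pmatrix}.
$$

The dynamics is contractive, so $0\preceq\Sigma\preceq I$. Thus $\Sigma^2\preceq\Sigma$, which gives $HH^T\preceq C(I-C)$. The weight covariance at the end of the block is

$$
C'=C-XC-CX^T+BH^T+HB^T+\Delta\Sigma\Delta^T. \tag{10}
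$$

With $P=(I\ \ 0)$, we can also write $C'-C=\Delta\Sigma(P+\Delta)^T+P\Sigma\Delta^T$. Since $P+\Delta$ is a contraction, $\|C'-C\|_F\le2\|\Delta\|_F$.

Let $f\in C^2[0,1]$ satisfy

$$
f'\ge0,\qquad 2f'(t)\sqrt{t(1-t)}\le1. \tag{11}
$$

Klein's inequality states that $\operatorname{tr}[g(C')-g(C)-g'(C)(C'-C)]\ge0$ for convex differentiable $g$ [Carlen 2010]. Applying it to $g(t)=f(t)+\|f''\|_\infty t^2/2$ gives

$$
\operatorname{tr}f(C')-\operatorname{tr}f(C)\ge\operatorname{tr}\big[f'(C)(C'-C)\big]-2\|f''\|_\infty\|\Delta\|_F^2 .
$$

Insert (10) into the trace on the right.

- The terms in $X$ contribute $-\operatorname{tr}[Cf'(C)(X+X^T)]\ge-2\|f'\|_\infty\operatorname{tr}X$.
- The terms in $B$ contribute at least $-\|B\|_*$. Indeed, (11) and $HH^T\preceq C(I-C)$ give $\|2f'(C)H\|\le1$.
- The last term contributes a non-negative amount.

Initially $C=I$, and finally $C=WW^T$. Summing over the blocks and using Lemma 2,

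$$
Nf(1)-\operatorname{tr}f(WW^T)\le\Big(1+\frac L{J\ell}\Big)
\Big[e^\ell(1+J\ell)\sqrt{m_*}+9J+\big(80\|f'\|_\infty+162\|f''\|_\infty\big)J^2\Big]. \tag{12}
$$

Taking $f(t)=t$ and $\ell=J=1$ proves Theorem 3(a).

**The sharp constant.** Let $f_0(t)=\arcsin\sqrt t$. This function is concave on $[0,\frac12]$ and convex on $[\frac12,1]$. Its tangent at $\delta\le1/10$ therefore lies above it on $[0,1]$, provided that it does so at $t=1$.

At $t=1$ the tangent equals $\varphi+\frac12\cot\varphi$, where $\varphi=\arcsin\sqrt\delta$. This expression decreases on $(0,\pi/4)$ and exceeds $1.8>\pi/2$ at $\delta=1/10$, as required.

If $\mathcal E(T)\le\delta$, the eigenvalues of $WW^T$ have mean at most $\delta$. The tangent bound then gives

$$
Nf_0(1)-\operatorname{tr}f_0(WW^T)\ge N\arccos\sqrt\delta .
$$

For $0<\zeta<1/2$, the function $f(t)=f_0(\zeta+(1-2\zeta)t)$ is smooth on $[0,1]$. It satisfies (11), because $\zeta+(1-2\zeta)t$ is at least as close to $1/2$ as $t$ is.

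Use this $f$ in (12), with $\ell=1/K$ and $J=K^2$ for a positive integer $K$. Keep $\zeta$ and $K$ fixed, and let $m_*\to\infty$. Since $N/\sqrt{m_*}\to\infty$ as well,

$$
\liminf\frac{L_*\sqrt{m_*}}N\ge\frac{K e^{-1/K}}{K+1}\Big(\arccos\sqrt\delta-2\|f-f_0\|_\infty\Big).
$$

Letting $K\to\infty$ and $\zeta\to0$ proves the lower bound in Theorem 3(c). ∎

### 4.5 A resonant rule attains the bound

We keep $N$ and $m$ fixed, use the age coordinates of Section 4.2, and let $x=1/(N\nu\tau)\to0$. The rule works in stages. Each stage transfers part of the error in up to $d$ Fourier modes of the weights into variables that can be damped directly.

**The trace direction.** Let $o=(1,\dots,1)/\sqrt N$. Then

$$
\hat r=o+xs+O(x^2),\qquad s_j=\frac{(N-1)/2-j}{\sqrt N}.
$$

The plane rotation that takes $o$ to $\hat r$ is $U=I+x(so^T-os^T)+O(x^2)$. We extend $U$ and $\Pi$ by the identity on $z$.

For each $N$-th root of unity $\omega$, let $\phi_\omega$ be the unit eigenvector of $\Pi$ with eigenvalue $\omega$ and zeroth entry $N^{-1/2}$. Direct calculation gives

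$$
b:=\Pi s-s=o-\sqrt N e_0=-\sum_{\omega\ne1}\phi_\omega .
$$

**One stage.** Take a set $\Lambda$ of $n\le d$ non-real $N$-th roots of unity that is closed under conjugation. Let $V$ be spanned by $o$ and $n-1$ of the $z$-axes.

Choose a rotation $\Omega$ of $V$ with eigenvalues $\Lambda$ and orthonormal eigenvectors $\chi_\omega$, such that

$$
o=n^{-1/2}\sum_{\omega\in\Lambda}\chi_\omega.
$$

To do so, split $V$ into $n/2$ orthogonal planes onto which $o$ has projections of equal length, and rotate each plane. Extend $\Omega$ by the identity on $V^\perp$.

Between consecutive spikes, apply $U\Omega U^{-1}$. This is a rotation of $\operatorname{span}(\hat r)\oplus\mathbb R^m$, so it is generated over the interval by a skew-symmetric matrix $A_0$ acting on $(\hat r\cdot\psi,z)$. It is realized in (6) by the skew-symmetric matrix

$$
A(t)=\operatorname{diag}(|r|^{-1},I)\,A_0\,\operatorname{diag}(|r|^{-1},I).
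$$

One step, including the relabelling, is $M=\Pi U\Omega U^{-1}$. With $M_0=\Pi\Omega$ and $Y=bo^T-ob^T$,

$$
U^{-1}MU=(U^{-1}\Pi U\Pi^{-1})M_0=\big(I+xY+O(x^2)\big)M_0 .
$$

The shift $\Pi$ is the identity on $V$, so $M_0^N=I$. Both $\phi_\omega$ (for $\omega\ne1$) and $\chi_\omega$ are eigenvectors of $M_0$ with eigenvalue $\omega$. Over a full cycle of $N$ spikes, therefore,

$$
U^{-1}M^NU=I+Nx\,\bar Y+O(x^2),
$$

where

$$
\bar Y=\frac1N\sum_{l=0}^{N-1}M_0^lYM_0^{-l}
=\frac1{\sqrt n}\sum_{\omega\in\Lambda}(\chi_\omega\phi_\omega^*-\phi_\omega\chi_\omega^*).
$$

The last equality holds because terms joining different eigenvalues average to zero.

A cycle lasts $Nx\tau$. After $\lfloor\theta\sqrt n/(Nx)\rfloor$ cycles, which take time at most $\theta\tau\sqrt n$, the propagator tends to $\exp(\theta\sqrt n\,\bar Y)$ as $x\to0$. This limit acts by

$$
\phi_\omega\mapsto\cos\theta\,\phi_\omega+\sin\theta\,\chi_\omega\qquad(\omega\in\Lambda),
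$$

and it fixes every other $\phi_\omega$ with $\omega\ne1$.

**Combining the stages.** Partition the non-real roots into $\lceil(N-2)/d\rceil$ such sets, and run one stage for each.

Insert one extra cycle before the first stage and after every stage. In its first interval take $A=-\lambda I$, and in the others take $A=0$. If $\lambda$ grows fast enough with $\nu$, this cycle tends to the projection that removes $\operatorname{span}(o)\oplus\mathbb R^m$. Its duration tends to zero.

In the limit, $W$ multiplies each non-real Fourier mode by $\cos\theta$ and annihilates $o$. It leaves the mode $\omega=-1$ unchanged, if that mode exists. Hence the limit of $\mathcal E$ is at most $\cos^2\theta+1/N$. We have used whole cycles, so $r(T_\nu)=r(0)$ and $L=T_\nu/\tau$. This proves Theorem 3(b).

Finally, choose $\cos^2\theta=\delta-2/N$ and take $\nu$ sufficiently large. In both regimes of Theorem 3(c),

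$$
\sqrt d\,\Big\lceil\frac{N-2}d\Big\rceil=(1+o(1))\frac N{\sqrt{m_*}},
$$

which gives the matching upper bound. ∎
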